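# Pseudomonotone Maps with No Quasiconvex–Quasiconcave Kernel: Mond–Weir Self-Duality and the Kihlstrom–Mas-Colell–Sonnenschein Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract:** By a theorem of Krauss, every maximal monotone operator comes from a skew-symmetric convex–concave kernel. We show that the corresponding statement for pseudomonotone maps and Mond–Weir self-dual programs is false in every dimension $n\ge3$. Call a $C^1$ map regular if its Jacobian is positive definite on the orthogonal complement of its value. Any regular map can be changed by an arbitrarily small amount in the uniform norm, inside an arbitrarily small ball, so that it stays regular but has no quasiconvex–quasiconcave kernel, not even a discontinuous one. In the closure of the regular maps, a generic map is strictly pseudomonotone and has no such kernel on any ball. Consequently, for three or more goods, there are smooth demand functions that satisfy the weak axiom of revealed preference at all positive prices and are generated by no strongly convex preference relation, transitive or not. This disproves the 1976 conjecture of Kihlstrom, Mas-Colell and Sonnenschein. We also construct, on a bounded convex domain in $\mathbb R^n$, $n\ge3$, a map with a Mond–Weir kernel that is not a limit of maps with Wolfe kernels.

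**Keywords:** symmetric duality; self-duality; pseudomonotone map; complementarity over cones; skew-symmetric kernel; weak axiom of revealed preference

## 1. Introduction

Self-duality connects symmetric dual programs with complementarity problems. Dorn [10] studied self-dual quadratic programs. Dantzig, Eisenberg and Cottle [9] attached a pair of symmetric dual programs to a convex–concave kernel $f(x,y)$, and Mond and Cottle [18] showed that a skew-symmetric kernel makes the pair self-dual. Mond and Weir [19] changed the programs so that a pseudoconvex–pseudoconcave kernel suffices. Ahmad, Verma and Al-Homidan [2] joined both types in one higher-order model over cones, and again obtained self-duality from skew symmetry. Complementarity theory went through a parallel development, from the work of Cottle [7] to the pseudomonotone problems over cones of Karamardian [14].

A skew-symmetric kernel determines the complementarity problem of the map $x\mapsto\nabla_xf(x,x)$. Which problems arise in this way? Krauss [17] proved that, if subgradients are allowed, convex–concave kernels produce all maximal monotone operators. His theorem was developed by Fitzpatrick [11], Bauschke and Wang [4], Ghoussoub and Moameni [12], and Bianchi, Hadjisavvas and Pini [5]. It suggests that Mond–Weir kernels should produce all sufficiently regular pseudomonotone maps.

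The same question arose in demand theory, where pseudomonotonicity is the weak axiom of revealed preference. Shafer [22] showed that a complete, continuous, strongly convex preference relation generates a continuous demand function satisfying the weak axiom, even without transitivity. Kihlstrom, Mas-Colell and Sonnenschein [15] conjectured the converse. Kim and Richter [16] and Quah [20] obtained rationalizations within other classes of preferences. Al-Najjar [3] studied smooth nontransitive preferences, and John [13] characterized the data that admit a concave–convex representation. For finitely many observations, the weak axiom does not ensure a convex rationalization [1]. However, such data need not extend to a demand function obeying the axiom. To our knowledge, the conjecture for demand functions has remained open.

In this paper both questions are answered in the negative for $n\ge3$. Theorem 2 places a four-point obstruction inside any regular pseudomonotone map, Theorem 3 shows that the obstruction is generic in the closure of these maps, and Theorem 5 disproves the conjecture. Two further results locate the Mond–Weir theory more exactly. Its kernels reach problems that convex–concave kernels cannot approximate (Theorem 4). On the other hand, weak duality can be obtained for every $C^1$ pseudomonotone map on $\mathbb R^n$ from a kernel that need not be pseudoconvex (Theorem 1).

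## 2. Preliminaries

Throughout, $\Omega\subseteq\mathbb R^n$ is nonempty, open and convex, and $C$ is a closed convex cone with positive polar cone $C^*$. For $T:\mathbb R^n\to\mathbb R^n$, the complementarity problem is

**(CP)** Find $x\in C$ such that $T(x)\in C^*$ and $x^TT(x)=0$.

Multiplying $T$ by a positive function does not change (CP).

### 2.1. Definitions

**(a)** A map $T:\Omega\to\mathbb R^n$ is *pseudomonotone* if
$$T(x)^T(y-x)\ge0\ \Rightarrow\ T(y)^T(y-x)\ge0 .$$
It is *strictly pseudomonotone* if the last inequality is strict for $x\ne y$. Equivalently,
$$\min\{T(x)^T(y-x),\ T(y)^T(x-y)\}<0\qquad(x\neq y).\tag{1}$$

**(b)** A $C^1$ map $T$ is *regular* if $\xi^TDT(x)\xi>0$ whenever $\xi\ne0$ and $T(x)^T\xi=0$.

This is the standard differential test for pseudomonotonicity [8,15]. It implies strict pseudomonotonicity, since $\tau\mapsto T(x+\tau\xi)^T\xi$ has a positive derivative at each of its zeros. Regularity is preserved under multiplication by a positive $C^1$ function. The zeros of a regular map are isolated, because $DT$ is invertible there.

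**(c)** A function $f:\Omega\times\Omega\to\mathbb R$ is a *kernel* for $T$ if
$$T(x)^T(y-x)>0\ \Rightarrow\ f(x,y)<0<f(y,x).\tag{2}$$
It is *quasiconvex–quasiconcave* if every $f(\cdot,y)$ is quasiconvex and every $f(x,\cdot)$ is quasiconcave. Neither continuity nor skew symmetry is required.

**(d)** Let $x^+,x^-,y^+,y^-$ be distinct points of $\Omega$, and put $\bar x=\frac12(x^++x^-)$ and $\bar y=\frac12(y^++y^-)$. We call them a *locked quadruple* of $T$ if
$$T(x^\pm)^T(\bar y-x^\pm)>0\quad\text{and}\quad T(y^\pm)^T(\bar x-y^\pm)>0.\tag{3}$$

### 2.2. Example

Both of our constructions use the following family. Let $n\ge3$. Write $x=(x_1,x_2,x'',x_n)$ with $x''\in\mathbb R^{n-3}$, and put $x'=(x_1,x_2,x'')$. The affine maps
$$A(x)=(-x_2,\ x_1,\ 0,\ 1),\qquad B(x)=(-x_n,\ 1,\ 0,\ x_1)$$
have skew-symmetric linear parts. Hence
$$a(x,y)=A(x)^T(y-x)=A(y)^T(y-x),\qquad b(x,y)=B(x)^T(y-x)=B(y)^T(y-x)$$
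are skew-symmetric and affine in each variable. On the slab $|x_1|<1$ define
$$s(x)=\frac{x_2+x_n}{1+x_1},\qquad t(x)=\frac{x_2-x_n}{1-x_1}.$$
Expansion gives
$$\begin{aligned}(b+a)(x,y)&=(1+x_1)(1+y_1)\,(s(y)-s(x)),\\ (b-a)(x,y)&=(1-x_1)(1-y_1)\,(t(y)-t(x)).\end{aligned}\tag{4}$$
In particular, $\nabla s=(B+A)/(1+x_1)^2$ and $\nabla t=(B-A)/(1-x_1)^2$.

Let $\lambda(s,t)$ be smooth and nondecreasing in each variable, let $\nu$ be any smooth function on the slab, and put $U=\lambda(s,t)B+\nu A$. If $A(x)^T\xi=0$, then
$$\xi^TDU(x)\xi=\left(\frac{\lambda_s}{(1+x_1)^2}+\frac{\lambda_t}{(1-x_1)^2}\right)\big(B(x)^T\xi\big)^2\ \ge 0.\tag{5}$$

For $n=3$, the planes $A(x)^\perp$ are the horizontal planes of the Heisenberg group, and (5) expresses horizontal monotonicity (see [6]). The dilations in the proof of Theorem 2 are also those of this group.

## 3. Mond–Weir Type Self-Duality over Cones

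Let $f$ be differentiable on $\mathbb R^n\times\mathbb R^n$, with $f(y,x)=-f(x,y)$. The programs of [19], taken over $C$, are as follows.

**Primal Problem (SP):** Minimize $f(x,y)$ subject to
$$-\nabla_yf(x,y)\in C^*,\qquad y^T\nabla_yf(x,y)\ge0,\qquad x\in C.$$

**Dual Problem (SD):** Maximize $f(u,v)$ subject to
$$\nabla_xf(u,v)\in C^*,\qquad u^T\nabla_xf(u,v)\le0,\qquad v\in C.$$

The point $(u,v)$ is feasible for (SD) exactly when $(v,u)$ is feasible for (SP), and the objective values are opposite. Thus the pair is self-dual.

Let $f$ be skew-symmetric on $\Omega\times\Omega$, and let $\mu$ denote some positive function on $\Omega$.

- $f$ is a *Mond–Weir kernel* for $T$ if it is differentiable, pseudoconvex in $x$, and $\nabla_xf(x,x)=\mu(x)T(x)$.
- $f$ is a *Wolfe kernel* for $T$ if it is convex in $x$ and $\mu(x)T(x)\in\partial_xf(x,x)$.

## 4. Remark

**(A)** The programs above are those of [2] with the second block removed, the support functions and higher-order terms set to zero, and $C_1=C_3=C$. Take $\mathcal F(x,u;\psi)=(x-u)^T\psi$. Then the convexity hypotheses of the weak duality theorem in [2], imposed at all points, say that $f$ is pseudoconvex–pseudoconcave. We make no claim about other functionals $\mathcal F$.

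**(B)** Mond–Weir kernels and Wolfe kernels are quasiconvex–quasiconcave kernels. Indeed, if $T(x)^T(y-x)>0$, then $f(\cdot,x)$ vanishes at $x$ and is positive at nearby points of $(x,y]$. Quasiconvexity gives $f(y,x)>0$, and skew symmetry gives (2).

**(C)** If $T$ has a Wolfe kernel, then $\mu T$ is monotone. To see this, add the inequality $f(y,x)\ge\mu(x)T(x)^T(y-x)$ to the one with $x$ and $y$ exchanged.

**(D)** A regular $C^2$ map has a Wolfe kernel near each point $x^0$, by a standard argument. Finsler's lemma gives $c>0$ such that $S(x)=e^{cT(x^0)^Tx}T(x)$ has a positive definite Jacobian at $x^0$. Then $f(x,y)=\frac12(S(x)+S(y))^T(x-y)$ is skew-symmetric, is convex in $x$ near $(x^0,x^0)$, and satisfies $\nabla_xf(x,x)=S(x)$.

## 5. Duality Theorems

We first record that pseudomonotonicity suffices for the duality relations. The kernel is the classical line integral.

**Theorem 1.** *(Self-Duality) Let $T:\mathbb R^n\to\mathbb R^n$ be $C^1$ and pseudomonotone, and let*
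$$f(x,y)=\int_0^1T(y+\tau(x-y))^T(x-y)\,d\tau .$$
*Then $f$ is skew-symmetric, $\nabla_xf(x,x)=T(x)$, and the following hold.*

(I) *If $(x,y)$ is feasible for (SP) and $(u,v)$ is feasible for (SD), then $f(x,y)\ge0\ge f(u,v)$.*

(II) *If $x$ solves (CP), then $(x,x)$ is optimal for both programs, with value $0$.*

(III) *If $T$ is strictly pseudomonotone and $(x,y)$ is feasible for (SP) with value $0$, then $y=x$ and $x$ solves (CP).*

**Proof.** The first two assertions follow from the formula. The value $f(x,y+\theta(x-y))$ is the same integral taken over $[\theta,1]$. Differentiating at $\theta=0$ gives
$$(x-y)^T\nabla_yf(x,y)=-T(y)^T(x-y).$$
At a feasible point of (SP) the left side is nonpositive. Pseudomonotonicity then makes the integrand nonnegative, and (I) follows by self-duality.

The point $(x,x)$ is feasible exactly when $x$ solves (CP), which gives (II). Under strict pseudomonotonicity, the integrand at a feasible point with $x\ne y$ is positive for $\tau>0$. This gives (III). □

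### 5.1. Nonexistence of Quasiconvex–Quasiconcave Kernels

**Lemma 1.** *A map with a locked quadruple in $\Omega$ has no quasiconvex–quasiconcave kernel on $\Omega$.*

**Proof.** Suppose that $f$ is such a kernel. By (2) and (3), $f(x^\pm,\bar y)<0$ and $f(\bar x,y^\pm)>0$. Quasiconvexity gives $f(\bar x,\bar y)<0$, while quasiconcavity gives $f(\bar x,\bar y)>0$. □

It remains to show that a locked quadruple is compatible with regularity on the whole domain. We work with maps of the form $(G,1)$, where $G$ takes values in $\mathbb R^{n-1}$. The vectors orthogonal to $(G,1)$ are $(\eta,-G^T\eta)$. Hence $(G,1)$ is regular exactly when the quadratic form
$$Q_G[\eta]=\eta^TD'G\,\eta-(G^T\eta)\big((\partial_nG)^T\eta\big)\tag{6}$$
is positive definite at every point. Here $D'$ is the Jacobian with respect to $x'$, and $\partial_n=\partial/\partial x_n$.

**Lemma 2.** *Let $n\ge3$, and let $M$ be an $(n-1)\times(n-1)$ matrix with $\eta^TM\eta>0$ for $\eta\ne0$. There is a $C^\infty$ map $G:\mathbb R^n\to\mathbb R^{n-1}$ such that*

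(i) *$G(x)-Mx'$ has compact support,*

(ii) *$(G,1)$ is regular on $\mathbb R^n$, and*

(iii) *$(G,1)$ has a locked quadruple.*

**Proof.** *Step 1. A regular perturbation of $A$.* Write $A(x)=(Jx',1)$, where $J$ is skew-symmetric. For $V$ with values in $\mathbb R^{n-1}$ put
$$L_V[\eta]=\eta^TD'V\,\eta-\big((Jx')^T\eta\big)\big((\partial_nV)^T\eta\big).$$
This expression is linear in $V$. It is the quadratic form of the Jacobian of $(V,0)$, evaluated at the vector $(\eta,-(Jx')^T\eta)$, which is orthogonal to $A(x)$.

Choose a smooth nondecreasing function $\theta$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac25,\infty)$. Put $\lambda=8\theta(s)\theta(t)$, and define on the slab
$$W(x)=\lambda\cdot(x_1x_2-x_n,\ 1-x_1^2,\ 0).$$
Since $(W,0)=\lambda(B-x_1A)$, inequality (5) gives $L_W\ge0$.

Let
$$\rho(x')=3x_1^2+\tfrac18x_2^2+|x''|^2,$$
so that $\nabla^2\rho\succeq\frac14I$. Choose a smooth $\chi$ equal to $1$ on $(-\infty,\frac32]$ and to $0$ on $[2,\infty)$. If $\rho\le2$, then $|x_1|\le\sqrt{2/3}$ and $|x_2|\le4$. If $\lambda\ne0$, then $s,t>0$, so $|x_n|<x_2$. Therefore $\chi(\rho)W$ extends by zero to a smooth map on $\mathbb R^n$, with compact support contained in $\{\rho\le2,\ |x_n|\le4\}$. In particular,
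$$L_{\chi(\rho)W}[\eta]\ge-c|\eta|^2$$
for some constant $c\ge0$.

Put $\kappa=4c+1$. Choose a smooth nondecreasing $m$ equal to $\frac14$ on $(-\infty,1]$ and to $\kappa$ on $[\frac32,\infty)$, and set
$$V=\chi(\rho)W+m(\rho)\nabla\rho .$$
The second term contributes
$$m(\rho)\,\eta^T\nabla^2\rho\,\eta+m'(\rho)(\nabla\rho^T\eta)^2\ \ge\ \tfrac14m(\rho)|\eta|^2$$
to $L_V[\eta]$. Where $\rho\le\frac32$, the first term contributes $L_W[\eta]\ge0$. Where $\rho\ge\frac32$, the total is at least $(\frac\kappa4-c)|\eta|^2$. Thus $L_V[\eta]\ge\frac1{16}|\eta|^2$ everywhere.

For $G_1=Jx'+\varepsilon V$, formula (6) reads
$$Q_{G_1}[\eta]=\varepsilon L_V[\eta]-\varepsilon^2(V^T\eta)\big((\partial_nV)^T\eta\big).$$
Since $\partial_nV$ has compact support, we can fix $\varepsilon\in(0,\frac1{30}]$ such that $(G_1,1)$ is regular on $\mathbb R^n$.

*Step 2. The quadruple.* Take
$$x^\pm=(\pm\tfrac12,\ 1,\ 0,\ \mp\tfrac12),\qquad y^+=(0,\ \tfrac12,\ 0,\ 3\varepsilon),\qquad y^-=(0,\ -\tfrac52,\ 0,\ -\varepsilon).$$
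Then $\bar x=(0,1,0,0)$ and $\bar y=(0,-1,0,\varepsilon)$. All four points have $\rho<1$, so at these points
$$(G_1,1)=A+\varepsilon(W,0)+\tfrac\varepsilon4(\nabla\rho,0).$$
We have $s(x^+)=t(x^-)=\frac13$ and $s(y^-)<0$, so $\lambda=0$ at $x^\pm$ and $y^-$. At $y^+$ both $s$ and $t$ are at least $\frac25$, so $\lambda=8$. The products in (3) are as follows.

| Point | Direction $d$ | $A^Td$ | $W^Td'$ | $\nabla\rho^Td'$ | $(G_1,1)^Td$ |
|---|---|---|---|---|---|
| $x^\pm$ | $\bar y-x^\pm$ | $\varepsilon$ | $0$ | $-2$ | $\varepsilon/2$ |
| $y^+$ | $\bar x-y^+$ | $-3\varepsilon$ | $4$ | $1/16$ | $65\varepsilon/64$ |
| $y^-$ | $\bar x-y^-$ | $\varepsilon$ | $0$ | $-35/16$ | $29\varepsilon/64$ |

Hence the quadruple is locked. The remaining steps do not change the map at these four points.

*Step 3. Cutting off in $x_n$.* Let $M_1=J+\varepsilon\kappa\nabla^2\rho$ and $\Gamma_1=G_1-M_1x'$. The map $\Gamma_1$ vanishes for $\rho\ge2$ and is independent of $x_n$ for $|x_n|>4$. Choose a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $H>4$ put
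$$G_2=M_1x'+\omega(x_n/H)\Gamma_1 .$$

For $|x_n|<H$ we have $G_2=G_1$. For $|x_n|\ge H$, the matrix $D'G_2$ is a convex combination of $D'G_1$ and $M_1$, and both have quadratic forms at least $\frac\varepsilon{16}|\eta|^2$ there. In the same region $\partial_nG_2=H^{-1}\omega'(x_n/H)\Gamma_1$. This vanishes unless $\rho\le2$, where $G_2$ and $\Gamma_1$ are bounded independently of $H$. Consequently,
$$Q_{G_2}[\eta]\ge\big(\tfrac\varepsilon{16}-O(1/H)\big)|\eta|^2\qquad(|x_n|\ge H).$$
Fix $H$ large. Then $(G_2,1)$ is regular, and $G_2-M_1x'$ has compact support.

*Step 4. Passing from $M_1$ to $M$.* For $N>0$ put
$$\beta(x)=1-\omega\!\left(\frac{\log(1+|x'|^4+x_n^2)}{N}\right),\qquad G=G_2+\beta(x)(M-M_1)x'.$$
Then (i) holds. Differentiation shows that
$$|x'|\,|D'\beta|+|x'|^2|\partial_n\beta|=O(1/N)$$
uniformly on $\mathbb R^n$. For large $N$, the function $\beta$ vanishes near the quadruple and near the support of $G_2-M_1x'$. Outside that support, $G=((1-\beta)M_1+\beta M)x'$, and (6) gives
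$$Q_G[\eta]=(1-\beta)\,\eta^TM_1\eta+\beta\,\eta^TM\eta+O(1/N)|\eta|^2 .$$
This form is positive definite for large $N$. Hence (ii) and (iii) hold. □

**Theorem 2.** *(Nonexistence) Let $n\ge3$, let $T$ be regular on $\Omega$, let $O\subseteq\Omega$ be an open ball, and let $\epsilon>0$. There is a regular map $\tilde T$ on $\Omega$, of class $C^\infty$ if $T$ is, such that*

(I) *$\tilde T-T$ has compact support in $O$, and $|\tilde T-T|<\epsilon$;*

(II) *$\tilde T$ has a locked quadruple in $O$.*

*In particular, $\tilde T$ is strictly pseudomonotone and has no quasiconvex–quasiconcave kernel on $O$.*

**Proof.** Choose a point of $O$ at which $T\ne0$. After a translation and an orthogonal change of coordinates, this point is $0$ and $T(0)$ is a positive multiple of the last basis vector. Near $0$ write $T=T_n\cdot(G_0,1)$, with $T_n>0$ and $G_0(0)=0$. By regularity, $M=D'G_0(0)$ satisfies the hypothesis of Lemma 2. Let $G$ be given by that lemma, and put $\Gamma=G-Mx'$.

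For $r>0$ let $\delta_r(x)=(rx',r^2x_n)$, and define
$$\tilde T=T+T_n\cdot\big(r\,\Gamma\circ\delta_r^{-1},\ 0\big).$$
Property (I) holds for small $r$. Near $0$ we have $\tilde T=T_n\cdot(\tilde G,1)$, where $\tilde G=G_0+r\Gamma\circ\delta_r^{-1}$. Set
$$\hat G_r=r^{-1}\tilde G\circ\delta_r=r^{-1}G_0\circ\delta_r+\Gamma .$$
Since $G_0$ is $C^1$ and vanishes at $0$, the first summand tends to $Mx'$ in $C^1$ on compact sets as $r\to0$. Hence $\hat G_r\to G$ in the same sense. Direct substitution gives
$$Q_{\tilde G}\big|_{\delta_rx}=Q_{\hat G_r}\big|_x,\tag{7}$$
$$\big(\tilde G(\delta_rx),1\big)^T(\delta_ry-\delta_rx)=r^2\big(\hat G_r(x),1\big)^T(y-x).\tag{8}$$

For small $r$, the form $Q_{\hat G_r}$ is positive definite on the compact set $\operatorname{supp}\Gamma$. By (7), $\tilde T$ is regular on $\delta_r(\operatorname{supp}\Gamma)$. Near every other point it equals $T$.

The inequalities (3) are strict, so the locked quadruple of $(G,1)$ is also locked for $(\hat G_r,1)$ when $r$ is small. Since $\delta_r$ preserves midpoints, (8) shows that its image is a locked quadruple of $\tilde T$. This image lies in $O$ for small $r$. Lemma 1 gives the last assertion. □

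Let $\mathcal P(\Omega)$ be the closure of the regular maps in $C(\Omega,\mathbb R^n)$ under locally uniform convergence. This space is completely metrizable. It contains the restriction of every continuous monotone map of $\mathbb R^n$, as one sees by mollifying and adding a small multiple of the identity.

**Theorem 3.** *(Generic Nonexistence) Let $n\ge3$.*

(I) *The maps in $\mathcal P(\Omega)$ that have a quasiconvex–quasiconcave kernel on $\Omega$ form a nowhere dense subset of $\mathcal P(\Omega)$.*

(II) *There is a dense $G_\delta$ subset of $\mathcal P(\Omega)$ whose members are strictly pseudomonotone and have no quasiconvex–quasiconcave kernel on any open ball in $\Omega$.*

**Proof.** For an open ball $O\subseteq\Omega$, let $\mathcal U_O$ be the set of maps in $\mathcal P(\Omega)$ with a locked quadruple in $O$. It is open because the inequalities (3) are strict, and it is dense by Theorem 2. Lemma 1 now gives (I).

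Cover $\{(x,y)\in\Omega\times\Omega:x\ne y\}$ by countably many compact subsets $K_j$. The set $\mathcal V_j$ of maps in $\mathcal P(\Omega)$ satisfying (1) on $K_j$ is open. It is dense because it contains all regular maps. Intersect the sets $\mathcal V_j$ with the sets $\mathcal U_O$, where $O$ runs through a countable base of balls. Baire's theorem gives (II). □

### 5.2. A Mond–Weir Kernel beyond the Reach of Wolfe Kernels

Theorem 3 might suggest that a Mond–Weir kernel exists only when some positive multiple of $T$ is monotone. A different choice of $\lambda$ in Section 2.2 shows that this fails, even approximately.

**Theorem 4.** *(Separation) For every $n\ge3$ there are a bounded open convex set $\Omega\subset\mathbb R^n$ and a map $T$ with a $C^\infty$ Mond–Weir kernel on $\Omega$, such that $T$ is not a pointwise limit of maps with Wolfe kernels on $\Omega$.*

**Proof.** Let
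$$\Delta=\{x:\ |x_2+x_n|<1+x_1,\ \ |x_2-x_n|<1-x_1,\ \ |x''|<1\}.$$
This set is bounded, open and convex, and on it $|x_1|,|s|,|t|<1$. Put $\lambda(s,t)=2s+2t+st$.

*Step 1. An octagon.* Let $\gamma>0$ be small, and put $e=1-\gamma$. Take points $z^1,\dots,z^8\in\Delta$ with $x''=0$ whose coordinates $(x_1,s,t)$ are, in order,
$$(e,0,0),\quad(e,\gamma,\tfrac12),\quad(-e,2\gamma,\tfrac12),\quad(-e,\tfrac12,\tfrac12-\gamma),$$
$$(e,\tfrac12+\gamma,\tfrac12-\gamma),\quad(e,\tfrac12+2\gamma,\gamma),\quad(-e,\tfrac12+3\gamma,\gamma),\quad(-e,-\gamma,0).$$
With indices modulo $8$, write $d_i=z^{i+1}-z^i$, $a_i=a(z^i,z^{i+1})$ and $b_i=b(z^i,z^{i+1})$. Let $\lambda_i$ be the value of $\lambda$ at $z^i$. Formula (4) gives three cases.

- For even $i$, we have $b_i=a_i>0$. Also $\lambda_{i+1}-\lambda_i=O(\gamma)$.
- For $i=1,5$, we have $b_i+a_i=\gamma(2-\gamma)^2$ and $b_i-a_i=O(\gamma^2)$.
- For $i=3,7$, we have $b_i+a_i=O(\gamma^2)$ and $b_i-a_i=-\gamma(2-\gamma)^2$.

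Thus all $a_i$ are positive for small $\gamma$. For $i=1,3,5,7$, the ratios $b_i/a_i$ tend to $1,-1,1,-1$ as $\gamma\to0$, and the increments of $\lambda$ tend to $1,\frac54,-\frac54,-1$. Therefore
$$\sum_{i=1}^8(\lambda_{i+1}-\lambda_i)\frac{b_i}{a_i}\longrightarrow-\frac12 .$$
Fix $\gamma$, and then $\delta>0$, so that all $a_i>0$ and
$$\Sigma:=\sum_{i=1}^8\frac{(\lambda_{i+1}-\lambda_i)b_i+\delta|d_i|^2}{a_i}<0.\tag{9}$$
Let $\Omega$ be an open convex set containing the eight points, with compact closure in $\Delta$.

*Step 2. Convexity on hyperplanes.* Define the skew-symmetric function
$$g_0(x,y)=\lambda(\bar s,\bar t)\,b(y,x),\qquad\bar s=\tfrac12(s(x)+s(y)),\quad\bar t=\tfrac12(t(x)+t(y)).$$
We claim that $g_0(\cdot,y)$ is convex on $\{x\in\Delta:a(y,x)=0\}$ for every $y\in\Delta$.

Write $b=b(y,x)$, $\sigma=s(x)-s(y)$, $\tau=t(x)-t(y)$ and $r_\pm=(1\pm x_1)(1\pm y_1)$. Then
$$g_0=\lambda(s(y),t(y))\,b+\tfrac12(2+t(y))\,b\sigma+\tfrac12(2+s(y))\,b\tau+\tfrac14b\sigma\tau .$$
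On the hyperplane, (4) gives $b=r_+\sigma=r_-\tau$. Let dots denote derivatives along a line in it. Since $b$ and $r_\pm$ are affine in $x$, the second derivatives of $b\sigma$, $b\tau$ and $b\sigma\tau$ are, respectively,
$$2r_+\dot\sigma^2,\qquad2r_-\dot\tau^2,\qquad2\tau r_+\dot\sigma^2+2\sigma r_-\dot\tau^2+2b\dot\sigma\dot\tau .$$
Hence
$$\ddot g_0=(2+\bar t)\,r_+\dot\sigma^2+(2+\bar s)\,r_-\dot\tau^2+\tfrac12b\,\dot\sigma\dot\tau .$$
Here $2+\bar s>1$, $2+\bar t>1$ and $b^2=r_+r_-\sigma\tau\le4r_+r_-$. So $\ddot g_0\ge0$, which proves the claim.

*Step 3. The kernel.* Put
$$g(x,y)=g_0(x,y)+\tfrac12\big(\delta+K\,a(y,x)^2\big)\big(|x|^2-|y|^2\big),\qquad f(x,y)=a(y,x)+\varepsilon g(x,y).$$
Let $x,y\in\overline\Omega$, and let $\xi$ be a unit vector with $A(y)^T\xi=0$. Then
$$\xi^T\nabla_{xx}g\,\xi=\xi^T\nabla_{xx}g_0\,\xi+\delta+K\,a(y,x)^2 .$$
By Step 2, this is at least $\delta$ where $a(y,x)=0$. By compactness, we can fix $K$ so that it is positive for all such $(x,y,\xi)$. By compactness again, there is $c_0>0$ such that $\xi^T\nabla_{xx}g\,\xi>0$ for all $x,y\in\overline\Omega$ and all unit vectors with $|A(y)^T\xi|\le c_0$.

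Now $\nabla_xf=A(y)+\varepsilon\nabla_xg$ and $\nabla_{xx}f=\varepsilon\nabla_{xx}g$. For small $\varepsilon>0$, each map $\nabla_xf(\cdot,y)$ is therefore regular on $\Omega$, and hence strictly pseudomonotone. Integration along segments shows that $f(\cdot,y)$ is pseudoconvex. Since $f$ is skew-symmetric, it is a Mond–Weir kernel for
$$T(x)=\nabla_xf(x,x)=A(x)+\varepsilon\big(\lambda(s,t)B(x)+\delta x\big).$$

*Step 4. No Wolfe kernel.* For small $\varepsilon$, all the numbers $T(z^i)^Td_i$ and $T(z^{i+1})^Td_i$ are positive, and (9) gives
$$\sum_{i=1}^8\log\frac{T(z^{i+1})^Td_i}{T(z^i)^Td_i}=\varepsilon\Sigma+O(\varepsilon^2)<0.\tag{10}$$
Fix such an $\varepsilon$. These strict inequalities also hold for every map $S$ that is close enough to $T$ at the eight points. If $S$ had a Wolfe kernel, Remark (C) would give
$$\mu(z^{i+1})\,S(z^{i+1})^Td_i\ \ge\ \mu(z^i)\,S(z^i)^Td_i>0\qquad(i=1,\dots,8).$$
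Multiplying these inequalities cancels the values of $\mu$ and contradicts (10) for $S$. □

## 6. Special Cases

In this section $n\ge3$.

**(i)** Apply Theorem 2 to $T(x)=x$. We obtain a $C^\infty$ strictly pseudomonotone map of $\mathbb R^n$ that equals the identity outside a small ball and has no Mond–Weir kernel. Theorem 1 nevertheless applies to it for every cone $C$.

**(ii)** By Remark (D), the map in (i) has a Wolfe kernel near every point. The existence of a kernel is thus not a local property, and no pointwise condition on derivatives, of any order, characterizes it.

**(iii)** Regularity on a compact set is stable under $C^1$ approximation, and so is (3). Hence on any closed ball there is a regular polynomial map with no quasiconvex–quasiconcave kernel.

**(iv)** Normalize prices by income. A *demand function* is a map $h:\mathbb R^n_{++}\to\mathbb R^n_+$ with $p^Th(p)=1$. It satisfies the *weak axiom* if
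$$p^Th(q)\le1,\quad h(q)\ne h(p)\quad\Rightarrow\quad q^Th(p)>1 .$$
Let $\succeq$ be a binary relation on $\mathbb R^n_+$, with asymmetric part $\succ$. It is *strongly convex* [22] if
$$x\succeq z,\quad y\succeq z,\quad x\ne y,\quad0<\tau<1\quad\Rightarrow\quad\tau x+(1-\tau)y\succ z .$$
If $\succeq$ generates $h$, then
$$h(p)\succeq y\quad\text{for all }p\in\mathbb R^n_{++}\text{ and all }y\in\mathbb R^n_+\text{ with }p^Ty\le1.\tag{11}$$
The conjecture of [15] asserts that every continuous demand function satisfying the weak axiom is generated by a complete, continuous, strongly convex relation.

**Theorem 5.** *(Demand Functions) Let $n\ge3$, let $h_0(p)=\frac1n(1/p_1,\dots,1/p_n)$ be the Cobb–Douglas demand function, and let $\epsilon>0$. There is a demand function $h$ such that*

(I) *$h$ is a $C^\infty$ diffeomorphism of $\mathbb R^n_{++}$, it equals $h_0$ outside a compact set, and $|h-h_0|<\epsilon$;*

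(II) *$h$ satisfies the weak axiom;*

(III) *no strongly convex relation satisfies (11), whether or not it is complete, continuous or transitive.*

**Proof.** Let $\Omega=\mathbb R^n_{++}$. The map $h_0$ is an involution of $\Omega$, and $-h_0$ is regular because its Jacobian is positive definite. Choose an open ball $O$ of diameter less than $\epsilon$, with $\overline O\subset\Omega$. Theorem 2 gives a smooth regular map $T$ that has a locked quadruple and equals $-h_0$ outside $O$. We take $T$ so close to $-h_0$ that all its components are negative. Put
$$\pi(x)=\frac{T(x)}{x^TT(x)}\in\Omega .$$
Then $x^T\pi(x)=1$, and $\pi=h_0$ outside $O$. The map $-\pi$ is a smooth positive multiple of $T$, so it is regular and has the same locked quadruple.

Suppose that $\pi(x)=\pi(y)$. Then $\pi(x)^T(y-x)=0=\pi(y)^T(x-y)$, and (1) forces $x=y$. Suppose that $D\pi(x)\xi=0$. Differentiating $x^T\pi(x)=1$ gives $\pi(x)^T\xi=0$, and regularity forces $\xi=0$. Thus $\pi$ is an injective local diffeomorphism. Its image is open, and it is also closed in $\Omega$, being equal to $\pi(\overline O)\cup h_0(\Omega\setminus O)$. Hence $\pi$ is onto.

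Let $h=\pi^{-1}$, so that $p^Th(p)=1$. It equals $h_0$ outside $h_0(O)$, and on $h_0(O)$ both maps take values in $O$. This proves (I).

Let $x=h(p)$ and $y=h(q)$ be distinct, with $p^Ty\le1$. Then $-\pi(x)^T(y-x)\ge0$. Strict pseudomonotonicity gives $-\pi(y)^T(y-x)>0$, that is, $q^Tx>1$. This proves (II).

For the locked quadruple of $-\pi$, the inequalities (3) read
$$\pi(x^\pm)^T\bar y<1,\qquad\pi(y^\pm)^T\bar x<1 .$$
If (11) holds, then $x^\pm\succeq\bar y$ and $y^\pm\succeq\bar x$. Strong convexity would give both $\bar x\succ\bar y$ and $\bar y\succ\bar x$, which is impossible. This proves (III). □

Three goods are needed for this obstruction. At the prices $\pi(\bar x)$ one of $x^\pm$ is affordable, and at the prices $\pi(\bar y)$ one of $y^\pm$ is affordable. A locked quadruple therefore produces a revealed preference cycle of length four. Rose [21] proved that the weak axiom excludes such cycles when there are two goods.

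## 7. Conclusions

Krauss's representation theorem does not extend from monotone to pseudomonotone maps in dimension three or higher. The maps with quasiconvex–quasiconcave kernels are nowhere dense in the closure of the regular maps, and the conjecture of Kihlstrom, Mas-Colell and Sonnenschein fails arbitrarily near Cobb–Douglas demand. Mond–Weir kernels nevertheless reach problems that Wolfe kernels cannot approximate.

We have not characterized the maps that do have a kernel. In particular, we do not know whether every regular planar map has one, or whether, in a fixed dimension, excluding revealed preference cycles up to some finite length is sufficient.
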